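\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Fbf}{\mathbf{F}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf The Fisher Metric Determines the Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
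\maketitle

\begin{abstract}
The vertices of a polytope define an exponential family, and hence a Fisher metric on its interior. Mont\'ufar, Rauh and Ay asked which maps are isometries for these metrics. We prove that a bijection between two polytopes preserves the Fisher distance if and only if it is affine. More generally, let two exponential families on finite sets have sufficient statistics that take no three collinear values. Then every isometry between them is a statistical equivalence. For these families, which include all hierarchical log-linear models, the Fisher metric alone therefore determines the dual connections and the Kullback--Leibler divergence. The conclusion can fail in every dimension if a single collinear triple is allowed. For generic families, we show that an arbitrarily small open piece of the metric already determines the whole family.
\end{abstract}

\section{Introduction}

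Information geometry equips a statistical model with the Fisher metric and with a pair of dual connections~\cite{AN}. Many applications, such as the natural gradient~\cite{Amari}, use only the metric. Its standard justification is invariance: statistically equivalent models are isometric, and this requirement singles out the Fisher metric up to a constant~\cite{Chentsov,Campbell,Dowty}. It is natural to ask for the converse. Are isometric models statistically equivalent?

For general models they are not. By a theorem of L\^e~\cite{Le}, every metric on a compact manifold, together with any dual pair of torsion-free connections, comes from a model on a finite set. Even for exponential families, local considerations give little reason to expect a converse. All one-dimensional families are locally isometric, and every analytic metric on a surface locally admits a dually flat structure~\cite{AA}. In this paper, we show that the converse nevertheless holds for a large class of exponential families.

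Our setting is that of Mont\'ufar, Rauh and Ay~\cite{MRA}. In their study of stochastic matrices, they defined a Fisher metric on every polytope and every weighted point configuration. They asked which maps are isometries, and constructed a class of examples from affine maps. We prove that for polytopes there are no bijective isometries other than the affine ones. The same holds for weighted configurations without three collinear points. In particular, it holds for all exponential families with $0/1$ observables, such as Ising models, discrete Markov random fields and hierarchical models of contingency tables.

For a simplex the statement is elementary, since the metric is that of a spherical orthant. The closest general results that we know of assume more than the metric. Molitor~\cite{Molitor} describes those isometries of a finite exponential family that are assumed to preserve the exponential connection. Nagaoka~\cite{Nagaoka} uses the connections to characterize the models equivalent to a simplex. Calabi's rigidity theorem~\cite{Calabi} recovers a projective embedding from a K\"ahler metric, but it needs the complex structure. In our problem, the affine structure is what has to be recovered.

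The proof works from the boundary inwards, in three steps. First, we identify the metric completion with the closed polytope and recognize the facets intrinsically. Angles are not enough for this, because two facets can meet at the angle $\pi$. In that case we show that the curvature is unbounded. Second, we sort the points into layers parallel to a facet and compute how each layer enters the metric in normal coordinates. Comparing two metrics order by order in such coordinates is an idea borrowed from boundary rigidity problems; see~\cite{LSU}. Third, we show that a change in a layer is always visible in the metric, unless three points are collinear.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:known} recalls the known invariance results. Section~\ref{sec:main} states our theorems. Section~\ref{sec:boundary} describes the metric near the boundary, and Section~\ref{sec:proofs} derives the theorems from this description. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes. The asymptotic computations are carried out in Appendices~\ref{app:facet} and~\ref{app:ridge}.

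\section{Preliminaries}\label{sec:prelim}

A \emph{weighted point configuration} $(A,\nu)$ consists of a finite set $A$ that affinely spans $\R^d$, $d\ge1$, and a function $\nu\colon A\to(0,\infty)$. Repeated points, as allowed in~\cite{MRA}, can be merged by adding their weights without changing the metric. We put $\Pbf=\conv A$ and write ${}^\circ$ for relative interiors. Faces of codimension one and two are called \emph{facets} and \emph{ridges}.

The exponential family $\Ecal_{A,\nu}$ consists of the distributions
\[
p(a;\vartheta)=\nu(a)e^{\langle\vartheta,a\rangle-\psi(\vartheta)},\qquad
\psi=\log Z,\qquad Z(\vartheta)=\sum_{a\in A}\nu(a)e^{\langle\vartheta,a\rangle},\qquad \vartheta\in\R^d .
\]
The moment map $p\mapsto\sum_a p(a)a$ is a homeomorphism from the closure of $\Ecal_{A,\nu}$ onto $\Pbf$, and $\nabla\psi\colon\R^d\to\Pbf^\circ$ is an analytic diffeomorphism~\cite{BN}. We write $p_x$ for the distribution with mean $x\in\Pbf$, and use the natural parameters $\vartheta$ as coordinates on $\Pbf^\circ$. The \emph{Fisher metric} on $\Pbf^\circ$ is
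\begin{equation}\label{eq:fisher}
g=4\sum_{a\in A}\bigl(d\sqrt{p(a)}\bigr)^2=\nabla^2\psi .
\end{equation}
The Fisher metric of a polytope is obtained by taking its vertex set for $A$ and $\nu=1$.

Throughout, $\nabla^2$ is the Hessian in natural parameters, and subscripts on $\psi$ denote derivatives in these parameters. Thus $\psi_{ij}$ and $\psi_{ijk}$ are the second and third central moments. The Christoffel symbols of $g$ are $\frac12\sum_l g^{kl}\psi_{ijl}$. Up to a sign convention, the curvature tensor is~\cite{Shima}
\begin{equation}\label{eq:curv}
\Rm_{ijkl}=\frac14\sum_{m,n}g^{mn}\bigl(\psi_{ikm}\psi_{jln}-\psi_{ilm}\psi_{jkn}\bigr).
\end{equation}
These formulas hold in any basis of the parameter space.

An \emph{exponential sum} $D$ is a finite real linear combination of functions $e^{\langle\vartheta,c\rangle}$. The vectors $c$ with non-zero coefficient are its \emph{exponents}. Suppose that $D\neq0$ and that $\langle\xi,\cdot\rangle$ is maximal at a unique exponent $c$. Then
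\begin{equation}\label{eq:ray}
\nabla\log|D|\to c\quad\text{and}\quad\nabla^2\log|D|\to0\qquad\text{along }\vartheta=N\xi,\ N\to\infty .
\end{equation}

By an \emph{isometry} we mean a bijection that preserves the Riemannian distance $\dist$. By the Myers--Steenrod theorem~\cite{MS}, this is the same as a diffeomorphism that preserves the metric tensor. The \emph{tangent cone} of a metric space at a point is the pointed Gromov--Hausdorff limit of its magnifications, when this limit exists.

\section{The Results of Chentsov and of Mont\'ufar, Rauh and Ay}\label{sec:known}

Chentsov~\cite{Chentsov} proved that the multiples of the Fisher metric are the only families of metrics on probability simplices that are preserved by all congruent Markov embeddings. Mont\'ufar, Rauh and Ay~\cite[Section~5]{MRA} extended this to weighted point configurations. Their \emph{morphisms} are the affine maps that send $A$ onto $A'$ and push $\nu$ forward to a multiple of $\nu'$. They showed that each morphism induces an isometric embedding $\Pbf'^\circ\to\Pbf^\circ$, and that this property characterizes the Fisher metrics up to a common factor.

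Isometric embeddings into a higher dimension are too flexible to have a similar description. For instance, every smooth embedded open arc of length $\pi$ in $\Pbf^\circ$ is an isometrically embedded copy of the one-dimensional simplex. The meaningful classification problem therefore concerns bijections. The known examples are the invertible morphisms, combined with changes of $\nu$ that leave the family unchanged.

\begin{definition}
An \emph{equivalence} $(A,\nu)\to(A',\nu')$ is an affine bijection $\phi$ with $\phi(A)=A'$, such that $\nu'(\phi(a))=e^{\ell(a)}\nu(a)$ for some affine function $\ell$ and all $a\in A$.
\end{definition}

An equivalence satisfies $p'_{\phi(x)}(\phi(a))=p_x(a)$, so it only relabels outcomes. By~\eqref{eq:fisher}, it is an isometry.

\section{Isometry Characterizations for Polytopes and Point Configurations}\label{sec:main}

\subsection{Global Isometries}

Our main result is the following.

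\begin{theorem}\label{thm:main}
Let $(A,\nu)$ and $(A',\nu')$ be weighted point configurations, neither of which contains three collinear points. Then a map $\Pbf^\circ\to\Pbf'^\circ$ is an isometry of the Fisher metrics if and only if it is the restriction of an equivalence.
\end{theorem}

Three vertices of a polytope are never collinear. This gives:

\begin{corollary}\label{cor:polytopes}
Let $\Pbf$ and $\Pbf'$ be arbitrary polytopes with their Fisher metrics.
\begin{itemize}
\item The isometries $\Pbf^\circ\to\Pbf'^\circ$ are exactly the affine bijections.
\item In particular, the Fisher metric is a complete invariant of polytopes up to affine equivalence, and its isometry group is the affine symmetry group of the polytope.
\end{itemize}
\end{corollary}

In statistical terms, we obtain a converse to the invariance of the Fisher metric.

\begin{corollary}\label{cor:stat}
Let $\Ecal$ and $\Ecal'$ be exponential families on finite sets, with $0/1$-valued observables and arbitrary positive reference measures. Let $\phi\colon\Ecal\to\Ecal'$ be an isometry of the Fisher metrics. Then $\phi$ and $\phi^{-1}$ are given by Markov kernels. Consequently, $\phi$ preserves the Kullback--Leibler divergence and all $\alpha$-connections.
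\end{corollary}

\begin{proof}
The values of the sufficient statistic are vertices of a cube, so no three are collinear. Regard them as a configuration in their affine hull, weighted by the image of the reference measure. Passing to the sufficient statistic preserves the metric, the divergence and the connections~\cite{AN}. By Theorem~\ref{thm:main}, $\phi$ then becomes a relabeling. The kernel for $\phi$ computes the statistic, relabels it, and samples from the corresponding fiber according to the reference measure of $\Ecal'$. The same argument applies to $\phi^{-1}$.
\end{proof}

\subsection{Local Isometries}

Let $\Fbf$ be a facet of $\Pbf$. The \emph{height} over $\Fbf$ is the affine function that vanishes on $\Fbf$, is non-negative on $\Pbf$, and has $1$ as its least positive value on $A$. We call $\Fbf$ \emph{rough} if some point of $A$ has a height outside $\frac12\Z$.

\begin{theorem}\label{thm:local}
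Let $(A,\nu)$ and $(A',\nu')$ be as in Theorem~\ref{thm:main}, and suppose that all facets of $\Pbf$ and $\Pbf'$ are rough. Then every isometry between non-empty connected open subsets of $\Pbf^\circ$ and $\Pbf'^\circ$ is the restriction of an equivalence.
\end{theorem}

For $d\ge2$ and $n\ge d+2$, almost every set of $n$ points in $\R^d$ satisfies these assumptions, with any weights. Indeed, almost surely the points are in general position, so that each facet misses at least two of them, and the heights of two such points have an irrational ratio.

\section{The Fisher Metric near the Boundary}\label{sec:boundary}

\subsection{The Metric Completion}

\begin{lemma}\label{lem:completion}
Let $x,x'\in\Pbf^\circ$, and let $\delta=1-\sum_a\min\{p_x(a),p_{x'}(a)\}$. The segment from $x$ to $x'$ in natural parameters has length at most $4|A|\sqrt\delta$. The metric completion of $(\Pbf^\circ,g)$ is $\Pbf$, with its usual topology.
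\end{lemma}

\begin{proof}
Put $m_a=\min\{p_x(a),p_{x'}(a)\}$. Along the segment, each $p(a)$ is log-concave, hence unimodal and at least $m_a$. As the probabilities sum to one, also $p(a)\le m_a+\delta$. The total variation of $\sqrt{p(a)}$ is thus at most $2\sqrt\delta$, and~\eqref{eq:fisher} gives the first claim. We obtain
\[
2\|\sqrt{p_x}-\sqrt{p_{x'}}\|\le\dist(x,x')\le4|A|\sqrt\delta .
\]
Since $\delta=\frac12\|p_x-p_{x'}\|_1$, the Fisher distance and the Euclidean distance on $\Ecal_{A,\nu}$ are uniformly equivalent. They therefore have the same completion.
\end{proof}

In the rest of this section, $d\ge2$.

\subsection{Facets}

Fix a facet $\Fbf$. Choose affine coordinates in which the last coordinate is the height over $\Fbf$. We call this \emph{standard position}. With $\vartheta=(\theta,s)\in\R^{d-1}\times\R$, the partition function splits into layers:
\begin{equation}\label{eq:layers}
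Z(\theta,s)=Z_0(\theta)+Z_1(\theta)e^s+\sum_{\lambda>1}Z_\lambda(\theta)e^{\lambda s}.
\end{equation}
Here $Z_\lambda$ collects the points of height $\lambda$, and it is zero if there are none. The facet carries the configuration $A\cap\Fbf$, with natural parameter $\theta$. Define
\[
g_\Fbf=\nabla^2\log Z_0,\qquad H=\nabla^2\log\frac{Z_1}{Z_0},\qquad
\Gamma(\beta)_{ij}=\sum_{k,l}(\log Z_0)_{ijk}\,g_\Fbf^{kl}\beta_l\quad(\beta\in\R^{d-1}).
\]
The first of these is the Fisher metric of the facet.

\begin{proposition}\label{prop:normal}
Every point of $\Fbf^\circ$ has a neighborhood in $\Pbf$ with coordinates $(\rho,y)$, where $\rho\ge0$, with the following properties. They are smooth for $\rho>0$, the facet is given by $\rho=0$, and $y=\theta$ on the facet. Moreover,
\begin{equation}\label{eq:normal}
g=d\rho^2+h_\rho,\qquad h_\rho=g_\Fbf+\frac{\rho^2}{4}H+o(\rho^2),
\end{equation}
where $h_\rho$ is a metric in the variables $y$. Its coefficients are $C^2$ in $(\rho,y)$ up to $\rho=0$. If $\Fbf$ is not rough, they are $C^\infty$ up to $\rho=0$.
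\end{proposition}

Two consequences will be used. First, near a point of $\Fbf^\circ$ the curvature is bounded, and the tangent cone at that point is a Euclidean half-space. Second, on a smaller neighborhood, $\rho$ is the distance to $\partial\Pbf$, and $y$ labels the boundary point at which the gradient line of $\rho$ ends. So these \emph{normal coordinates} depend only on the metric and on the parametrization of the facet.

The next statement describes the first order at which a layer affects $h_\rho$.

\begin{proposition}\label{prop:compare}
Let $Z$ and $Z'$ belong to two configurations in standard position. Let $\lambda>1$, and suppose that $Z_\kappa=Z'_\kappa$ for all $\kappa<\lambda$. Put $f=(Z'_\lambda-Z_\lambda)Z_0^{\lambda-1}Z_1^{-\lambda}$. Then
\[
h'_\rho-h_\rho=\frac{(\rho/2)^{2\lambda}}{2\lambda-1}\,\Dcal_\lambda f+o(\rho^{2\lambda}),
\]
where
\begin{equation}\label{eq:D}
\Dcal_\lambda f=\nabla^2f+(\lambda-1)\Gamma(\nabla f)+\lambda(\lambda-1)fH .
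\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:facet}. The operator $\Dcal_\lambda$ can have a kernel, and this is where collinear points enter.

\begin{lemma}\label{lem:kernel}
Let $\lambda>1$, let $D\ne0$ be an exponential sum on $\R^{d-1}$, and let $f=DZ_0^{\lambda-1}Z_1^{-\lambda}$. Suppose that $\Dcal_\lambda f=0$ on a non-empty open set. Then there are exponents $a$ of $Z_0$, $b$ of $Z_1$ and $c$ of $D$ such that $(a,0)$, $(b,1)$ and $(c,\lambda)$ are collinear.
\end{lemma}

\begin{proof}
By analyticity, $\Dcal_\lambda f=0$ everywhere. Choose $\xi$ such that $\langle\xi,\cdot\rangle$ is injective on the exponents of each of $Z_0$, $Z_1$ and $D$. Let $a_0$, $b$ and $c$ be the respective maximizers. We take limits along $\theta=N\xi$ as $N\to\infty$. By~\eqref{eq:ray},
\[
\frac{\nabla f}{f}\to\beta,\qquad\frac{\nabla^2f}{f}\to\beta\otimes\beta,\qquad H\to0,\qquad\text{where }\beta=c+(\lambda-1)a_0-\lambda b .
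\]

To find the limit of $\Gamma$, let $p$ be the distribution on $A\cap\Fbf$ with parameter $\theta$, and let $\mu$ be its mean. For $u,u'\in\R^{d-1}$, put $q(x)=\langle u,x-\mu\rangle\langle u',x-\mu\rangle$. The normal equations show that $v\mapsto\Gamma(v)(u,u')$ is the linear part of the best affine approximation to $q$ in $L^2(p)$. By Cramer's rule and the Cauchy--Binet formula, this approximation is an average of the affine functions that interpolate $q$ on the affine bases $S\subseteq A\cap\Fbf$. The weight of $S$ is proportional to $\vol(\conv S)^2\prod_{a\in S}p(a)$. This formula goes back to Jacobi; see~\cite{BT}.

Since the numbers $\langle\xi,a\rangle$ are distinct, the greedy algorithm gives the unique basis that maximizes $\sum_{a\in S}\langle\xi,a\rangle$. This basis contains $a_0$; write it as $\{a_0,\dots,a_{d-1}\}$. Its weight tends to one, and $\mu\to a_0$. Hence $\Gamma$ converges, and with $v_i=a_i-a_0$ we have
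\[
\Gamma(v_i)\to v_i\otimes v_i,\qquad i=1,\dots,d-1 .
\]

Write $\beta=\sum_i\beta_iv_i$. Dividing~\eqref{eq:D} by $f$ and passing to the limit gives
\[
\sum_{i,j}\beta_i\beta_j\,v_i\otimes v_j+(\lambda-1)\sum_i\beta_i\,v_i\otimes v_i=0 .
\]
So at most one $\beta_i$ is non-zero, and such a coefficient equals $1-\lambda$. Thus $\beta=(1-\lambda)(a_i-a_0)$ for some $i\in\{0,\dots,d-1\}$. This says that $(c,\lambda)=\lambda(b,1)+(1-\lambda)(a_i,0)$.
\end{proof}

\subsection{Ridges}

It remains to tell facets apart from smaller faces. It will be enough to treat ridges.

\begin{proposition}\label{prop:ridge}
Suppose that $A$ contains no three collinear points. Let $x_0$ lie in the relative interior of a ridge. Then either the curvature of $g$ is unbounded in every neighborhood of $x_0$, or the tangent cone at $x_0$ is the Euclidean quarter-space $\R^{d-2}\times[0,\infty)^2$.
\end{proposition}

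The proof is given in Appendix~\ref{app:ridge}.

\section{Proofs of the Isometry Characterizations}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have seen that equivalences are isometries. Conversely, let $\phi$ be an isometry. The dimensions agree, and by Lemma~\ref{lem:completion}, $\phi$ extends to an isometry $\Pbf\to\Pbf'$ that maps $\partial\Pbf$ onto $\partial\Pbf'$.

We use induction on $d$. If $d=1$, each configuration has two points. An isometry between compact intervals is determined by its action on the endpoints, and both bijections $A\to A'$ extend to equivalences. Now let $d\ge2$.

\smallskip\noindent\textit{Step 1: Facets are mapped to facets.}
Let $U\subset\partial\Pbf$ be the union of the relative interiors of the facets, and define $U'$ likewise. At points of $U'$, the curvature is locally bounded and the tangent cone is a half-space. A half-space is not isometric to a quarter-space. By Proposition~\ref{prop:ridge}, $\phi^{-1}(U')$ therefore misses the relative interiors of all ridges. Their union is dense in $\partial\Pbf\setminus U$, and $\phi^{-1}(U')$ is open in $\partial\Pbf$. Hence $\phi^{-1}(U')\subseteq U$, and equality holds by symmetry.

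The components of $U$ are the relative interiors of the facets. So if we fix a facet $\Fbf$, then $\phi(\Fbf^\circ)=\Fbf'^\circ$ for a facet $\Fbf'$ of $\Pbf'$. Put the configurations in standard position with respect to $\Fbf$ and $\Fbf'$. Since $\phi$ preserves the distance to the boundary and its gradient lines, in normal coordinates it has the form
\[
\phi(\rho,y)=(\rho,\phi_0(y)),\qquad\phi_0=\phi|_{\Fbf^\circ}.
\]
As $\phi$ is smooth for $\rho>0$, the map $\phi_0$ is smooth, and $\phi_0^*h'_\rho=h_\rho$.

\smallskip\noindent\textit{Step 2: The layers of heights zero and one.}
Letting $\rho\to0$ shows that $\phi_0$ is an isometry from $g_\Fbf$ to $g_{\Fbf'}$. By induction, it is an equivalence of the facet configurations, with some affine function $\ell$. We may replace $(A',\nu')$ by an equivalent configuration and compose $\phi$ accordingly. Apply $\phi_0^{-1}\times\mathrm{id}$ to $A'$ and multiply the weights by $e^{-\ell}$. After this, $Z'_0=Z_0$ and $\phi_0=\mathrm{id}$, so that
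\begin{equation}\label{eq:equal}
h'_\rho=h_\rho .
\end{equation}

By~\eqref{eq:normal}, $H'=H$. Hence $Z'_1=e^{\langle\theta,v\rangle+\gamma}Z_1$ for some $v\in\R^{d-1}$ and $\gamma\in\R$. Move each point $(a,\lambda)\in A'$ to $(a-\lambda v,\lambda)$ and multiply its weight by $e^{-\gamma\lambda}$. This equivalence fixes the facet and its parametrization, so~\eqref{eq:equal} remains true. Now we also have $Z'_1=Z_1$.

\smallskip\noindent\textit{Step 3: The higher layers.}
Suppose that $Z'\ne Z$, and let $\lambda>1$ be the least height with $D=Z'_\lambda-Z_\lambda\ne0$. By~\eqref{eq:equal} and Proposition~\ref{prop:compare}, Lemma~\ref{lem:kernel} applies to $D$. It gives collinear points $(a,0)$, $(b,1)$ and $(c,\lambda)$. The first two belong to both $A$ and $A'$, and the third belongs to at least one of them. This is a contradiction.

Thus $Z'=Z$, that is, $(A',\nu')=(A,\nu)$. The two systems of normal coordinates coincide, so $\phi$ is the identity on an open set. An isometry of a connected manifold with this property is the identity. Hence the original map was an equivalence.
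\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The assumptions force $d\ge2$. We show that the given isometry $\phi$ extends to a global one.

\smallskip\noindent\textit{Step 1: At a rough facet, $h_\rho$ is nowhere $C^\infty$ up to $\rho=0$.}
Let $\lambda$ be the least height outside $\frac12\Z$. Delete all points of height at least $\lambda$, and let $\tilde h_\rho$ belong to the remaining configuration. By Proposition~\ref{prop:normal}, $\tilde h_\rho$ is smooth up to $\rho=0$. Apply Proposition~\ref{prop:compare}, and Lemma~\ref{lem:kernel} with $D=Z_\lambda$. They show that $\rho^{-2\lambda}(h_\rho-\tilde h_\rho)$ has a non-zero limit for a dense set of $y$. Since $2\lambda\notin\Z$, the claim follows.

\smallskip\noindent\textit{Step 2: Continuation.}
A germ of an isometry between analytic Riemannian manifolds can be continued along a path for as long as its image stays in a compact set. Indeed, the formula $\exp\circ\,d\phi\circ\exp^{-1}$ extends it over balls of a uniform radius; see~\cite[Chapter~VI]{KN}.

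Suppose that the continuation of $\phi$ along a smooth path $\gamma\colon[0,1]\to\Pbf^\circ$ first fails at time $1$. The image path has finite length, so it converges to a point $x'$, which must lie in $\partial\Pbf'$. For $\varepsilon>0$, consider the neighborhood
\[
N=\{x\in\Pbf' : p'_x(a)>p'_{x'}(a)-\varepsilon\text{ for all }a\in A'\}.
\]
By log-concavity, $N\cap\Pbf'^\circ$ is convex in natural parameters. By Lemma~\ref{lem:completion}, its segments have length $O(\sqrt\varepsilon)$. Take $\varepsilon$ small and $t$ close to $1$. The germ of $\phi^{-1}$ at the image of $\gamma(t)$ then continues along all segments of $N\cap\Pbf'^\circ$ that start there, with values in a compact ball around $\gamma(1)$. This defines a local isometry $\Psi\colon N\cap\Pbf'^\circ\to\Pbf^\circ$ with relatively compact image.

The set $N$ contains an open piece of a facet of $\Pbf'$. In normal coordinates there, for a fixed small $\rho_0>0$,
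\[
\Psi(\rho,y)=\exp_{\Psi(\rho_0,y)}\bigl((\rho-\rho_0)\,\partial_\rho\Psi(\rho_0,y)\bigr).
\]
These geodesics stay in a compact subset of $\Pbf^\circ$ as $\rho\to0$, so the right-hand side extends smoothly across $\rho=0$. Then so does $d\rho^2+h'_\rho=\Psi^*g$, contradicting Step~1.

Hence $\phi$ continues along all paths, and by symmetry so does $\phi^{-1}$. Both interiors are simply connected, so we obtain globally defined local isometries. By analyticity they are inverse to each other. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Examples with Additional Isometries}\label{sec:examples}

The following examples explain the assumptions. The first two use the chain rule for the Fisher metric. If the outcomes are split into blocks with probabilities $q_j$, then $g=\sum_jdq_j^2/q_j+\sum_jq_jg_j$, where $g_j$ is the Fisher form of the conditional distribution on block $j$.

\emph{One collinear triple.} Let $A=\{0,e_1,3e_1,e_2,\dots,e_d\}$, with any weights. Take the collinear triple as the first block and the other points as singletons. Then
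\[
g=\sum_{j=1}^d\frac{dq_j^2}{q_j}+q_1\,dt^2,
\]
where $t\in(0,L)$ is arc length in the one-dimensional family on the triple. The map $t\mapsto L-t$ is an isometry that reverses the edge $[0,3e_1]$. No equivalence does this. So Theorem~\ref{thm:main} fails in every dimension if one collinear triple is allowed.

\emph{An invisible vertex.} Let $Z=1+(e^{\vartheta_1}+e^{\vartheta_2})^4$. Then $\Pbf$ is a triangle, and the edge opposite the origin carries a binomial family of length $2\pi$. Writing $\sin^2(r/2)$ for the probability of that edge, we get
\[
g=dr^2+\sin^2(r/2)\,dt^2,\qquad 0<r<\pi,\quad0<t<2\pi .
\]
This is the part $\{x_2>0,\ x_3>0\}$ of the sphere of radius two in $\R^3$. The reflection $x_2\leftrightarrow x_3$ exchanges the vertex at the origin with the midpoint of the opposite edge. With collinear points, isometries need not even preserve faces.

\emph{Local symmetries.} The simplex has constant curvature and the cube is flat, so both have many local isometries that are not affine. Their facets are not rough. Thus the additional assumption in Theorem~\ref{thm:local} cannot simply be dropped.

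\section{Conclusions}\label{sec:conclusions}

How much of a model is remembered by its Fisher metric? For polytopes, and for finite exponential families without three collinear points, Theorem~\ref{thm:main} shows that nothing is lost. Within this class, isometry and statistical equivalence are the same relation. The dually flat structure is then determined by the Riemannian manifold, and it can be read off near the boundary.

Two questions remain open here. We have not classified the isometries in the presence of collinear points, where Section~\ref{sec:examples} shows that the answer is different. Also, Theorem~\ref{thm:local} does not cover configurations with integer heights over some facet. It would be interesting to know whether any two locally isometric polytopes are affinely equivalent.

\appendix

\section{Normal Coordinates at a Facet}\label{app:facet}

In standard position, put $\tau=e^sZ_1/Z_0$ and $r=2\sqrt\tau$. The conditional distribution on $A\cap\Fbf$ determines $\theta$, and $\tau$ is the ratio of the probabilities of the layers $1$ and $0$. So $(r,\theta)\in[0,\infty)\times\R^{d-1}$ parametrizes $\Pbf^\circ\cup\Fbf^\circ$ homeomorphically.

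We write $\Ocal^\kappa$ for a function that is smooth for $r>0$ and is $O(r^\kappa)$ as $r\to0$, together with all its derivatives by $r\partial_r$ and by the remaining variables, locally uniformly in those variables. Integration $\int_0^r$ maps $\Ocal^\kappa$ to $\Ocal^{\kappa+1}$ for $\kappa\ge0$. We use the same notation with $\rho$ in place of $r$.

Since $\nabla^2\log\tau=H$ and $d\log\tau=2\,dr/r$, the chain rule gives, for any function $u(\tau,\theta)$,
\begin{equation}\label{eq:chain}
\nabla^2u=4\,(\tau\partial_\tau)^2u\,\frac{dr^2}{r^2}+4\,\frac{dr}{r}\,d_\theta(\tau\partial_\tau u)+\nabla_\theta^2u+(\tau\partial_\tau u)H .
\end{equation}
By~\eqref{eq:layers}, $\psi=\log Z_0+\tau+\Ocal^{2+\eta}$ for some $\eta\in(0,1]$. Therefore,
\begin{equation}\label{eq:form}
g=(1+\Ocal^\eta)\,dr^2+\sum_i\Ocal^{1+\eta}\,dr\,d\theta_i+\sum_{i,j}\Bigl(g_\Fbf+\frac{r^2}{4}H+\Ocal^{2+\eta}\Bigr)_{ij}d\theta_i\,d\theta_j .
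\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
The coefficients in~\eqref{eq:form} need not be differentiable at $r=0$. We avoid their $r$-derivatives by writing geodesics as graphs $r\mapsto\theta(r)$. The length of such a graph has the Lagrangian $L(r,\theta,v)=|\partial_r+v|_g$. For small $r$ and $v$, the Hessian $\partial_v^2L$ is close to $g_\Fbf$. So $\xi=\partial_vL$ can be solved for $v=V(r,\theta,\xi)$. The Euler--Lagrange equations become
\begin{equation}\label{eq:ode}
\dot\theta=V(r,\theta,\xi),\qquad\dot\xi=W(r,\theta,\xi):=(\partial_\theta L)(r,\theta,V).
\end{equation}
By~\eqref{eq:form}, $V$ and $W$ are $\Ocal^0$ and continuous up to $r=0$. Moreover, $V|_{\xi=0}=\Ocal^{1+\eta}$ and $W|_{\xi=0}=\Ocal^\eta$.

The Picard--Lindel\"of theorem gives a solution with $(\theta,\xi)=(y,0)$ at $r=0$. It is smooth in $y$, with bounded derivatives of each order. Applying $r\partial_r$ repeatedly and using~\eqref{eq:ode} shows that it is $\Ocal^0$. Integrating the second equation gives $\xi=\Ocal^1$. Hence $W=\Ocal^\eta$ along the solution, and so $\xi=\Ocal^{1+\eta}$. It follows that $V=\Ocal^{1+\eta}$ and $L=1+\Ocal^\eta$.

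Let $\rho=\int_0^rL=r+\Ocal^{1+\eta}$ be the arc length. Inverting the relation $\log\rho=\log r+\Ocal^\eta$, we obtain a map $\Phi\colon(\rho,y)\mapsto(r,\theta)$ with
\begin{equation}\label{eq:Phi}
r=\rho+\Ocal^{1+\eta},\qquad\theta=y+\Ocal^{2+\eta}.
\end{equation}
It is $C^1$ up to $\rho=0$, where its differential is the identity. Thus it defines coordinates on a half-neighborhood.

The $\rho$-lines are unit speed geodesics, so $g(\partial_\rho,\partial_{y_i})$ is constant along them. This quantity tends to zero as $\rho\to0$, and hence vanishes. Substituting~\eqref{eq:Phi} in~\eqref{eq:form} now gives
\begin{equation}\label{eq:h}
\Phi^*g=d\rho^2+h_\rho,\qquad h_\rho=g_\Fbf+\frac{\rho^2}{4}H+\Ocal^{2+\eta},
\end{equation}
which is $C^2$ up to $\rho=0$. If all heights lie in $\frac12\Z$, then $\psi-\log Z_0$ is $r^2$ times a smooth function of $(r,\theta)$. By~\eqref{eq:chain}, $g$ is then smooth up to $r=0$, and so are $\Phi$ and $h_\rho$.
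\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The two configurations have the same $r$, $g_\Fbf$ and $H$. After decreasing $\eta$, we have $\psi'-\psi=f\tau^\lambda+\Ocal^{2\lambda+\eta}$. The metrics $g^t=(1-t)g+tg'$, $0\le t\le1$, all have the form~\eqref{eq:form}. The preceding construction therefore applies with $t$ as an additional variable. It gives maps $\Phi_t$ and metrics $h^t_\rho$ that satisfy~\eqref{eq:Phi} and~\eqref{eq:h}.

Put $k=\Phi_t^*(g'-g)$ and $X=(d\Phi_t)^{-1}\partial_t\Phi_t$. Write $X=X^\rho\partial_\rho+Y$, with $Y$ tangent to the level sets of $\rho$. By~\eqref{eq:Phi}, $X\to0$ as $\rho\to0$. The identity $\partial_t(\Phi_t^*g^t)=k+\Lcal_X(\Phi_t^*g^t)$, where $\Lcal$ is the Lie derivative, has the components
\begin{align}
0&=k_{\rho\rho}+2\partial_\rho X^\rho,\label{eq:v1}\\
0&=k_{\rho i}+\partial_iX^\rho+\sum_jh^t_{ij}\,\partial_\rho Y^j,\label{eq:v2}\\
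\partial_th^t_{ij}&=k_{ij}+X^\rho\,\partial_\rho h^t_{ij}+(\Lcal_Yh^t_\rho)_{ij}.\label{eq:v3}
\end{align}

By~\eqref{eq:Phi}, the matrix relating the coframes $(dr/r,d\theta)$ and $(d\rho/\rho,dy)$ is the identity up to $\Ocal^\eta$. With $w=(\rho/2)^{2\lambda}$, Equation~\eqref{eq:chain} thus gives
\[
k_{\rho\rho}=\frac{w}{\rho^2}\bigl(4\lambda^2f+\Ocal^\eta\bigr),\qquad
k_{\rho i}=\frac w\rho\bigl(2\lambda\,\partial_if+\Ocal^\eta\bigr),\qquad
k_{ij}=w\bigl(\nabla^2f+\lambda fH+\Ocal^\eta\bigr)_{ij}.
\]
Integrating first~\eqref{eq:v1} and then~\eqref{eq:v2} from $\rho=0$, we find
\[
X^\rho=-\frac w\rho\Bigl(\frac{2\lambda^2}{2\lambda-1}f+\Ocal^\eta\Bigr),\qquad
Y=-w\Bigl(\frac{\lambda-1}{2\lambda-1}\grad f+\Ocal^\eta\Bigr),
\]
where the gradient is taken with respect to $g_\Fbf$. By~\eqref{eq:h}, $\partial_\rho h^t_\rho=\frac\rho2H+\Ocal^{1+\eta}$. By the formula for the Christoffel symbols, $\Lcal_{\grad f}\,g_\Fbf=2\nabla^2f-\Gamma(\nabla f)$. So~\eqref{eq:v3} becomes
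\[
\frac{\partial_th^t_\rho}{w}=\nabla^2f+\lambda fH-\frac{\lambda^2fH}{2\lambda-1}-\frac{\lambda-1}{2\lambda-1}\bigl(2\nabla^2f-\Gamma(\nabla f)\bigr)+\Ocal^\eta
=\frac{\Dcal_\lambda f}{2\lambda-1}+\Ocal^\eta .
\]
Integration over $t$ completes the proof.
\end{proof}

\section{Curvature near a Ridge}\label{app:ridge}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $\Rbf$ be the ridge. Use the equations of its two facets as the last two coordinates, so that $A\subset\R^{d-2}\times[0,\infty)^2$ and $\Rbf$ lies over the origin of the quadrant. Let $B$ be the projection of $A\setminus\Rbf$ to the quadrant. It meets both axes, and we scale so that its first points on the axes are $(1,0)$ and $(0,1)$.

Write $\vartheta=(\theta,z)\in\R^{d-2}\times\R^2$, and let $Z_b(\theta)$ collect the points over $b$. With $q_b=Z_b/Z_0>0$,
\[
\psi=\log Z_0(\theta)+\log\Bigl(1+\sum_{b\in B}q_b(\theta)e^{\langle z,b\rangle}\Bigr).
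\]
Let $g_\Rbf=\nabla^2\log Z_0$, and let $\theta^0$ be the parameter of $x_0$ in $\Rbf^\circ$. Points of $\Pbf^\circ$ tend to $x_0$ exactly when $\theta\to\theta^0$ and $z_1,z_2\to-\infty$. For $d=2$, the variable $\theta$ is absent. Since the sum over $B$ is finite, the expansions below can be differentiated termwise. We distinguish three cases.

\medskip\noindent\textit{Case 1: Some $b\in B$ has $b_1+b_2<1$.}
We show that the curvature is unbounded. The polygon $\conv B+[0,\infty)^2$ has a vertex $b$ off the axes, and both edges at $b$ are bounded. Choose $v\ne0$ with $\langle v,b\rangle=0$, and put $B_\pm=\{c\in B:\pm\langle v,c\rangle>0\}$. One edge at $b$ leads to a point of $B_+$, and the other to a point of $B_-$.

The vectors $w$ with $\langle w,b\rangle=1$ and $\langle w,\cdot\rangle\ge1$ on the polygon form a segment, whose ends correspond to these two edges. The function
\[
w\mapsto\min_{c\in B_+}\langle w,c\rangle-\min_{c\in B_-}\langle w,c\rangle
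\]
has opposite strict signs at the ends. So there is an interior $w$ for which both minima have the same value $\kappa$. Such a $w$ attains its minimum over the polygon only at $b$. Hence $\kappa>1$.

Put $z=\sigma w+sv$ and $\tau=e^\sigma$. As $\tau\to0$,
\[
\psi=\log Z_0+q_b\tau+o(\tau),\qquad\psi_s=\tau^\kappa\,\partial_sQ+o(\tau^\kappa),\qquad
Q=\sum_{c\in B_+\cup B_-,\ \langle w,c\rangle=\kappa}q_c(\theta)e^{s\langle v,c\rangle}.
\]
The function $Q$ is strictly convex in $s$ and tends to infinity in both directions. Fix $\theta=\theta^0$, and fix $s$ at the minimum of $Q$. The corresponding points tend to $x_0$ as $\tau\to0$. Every derivative of $\psi$ that involves $\sigma$ is $O(\tau)$, and every derivative that involves $s$ is $O(\tau^\kappa)$. More precisely,
\[
\psi_{\sigma\sigma}\sim\psi_{\sigma\sigma\sigma}\sim q_b\tau,\qquad
\psi_{ss}\sim\tau^\kappa\partial_s^2Q,\qquad
\psi_{\sigma ss}\sim\kappa\psi_{ss},\qquad
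\psi_{\sigma s},\ \psi_{\sigma\sigma s}=o(\tau^\kappa).
\]

In the frame $(\tau^{-1/2}\partial_\sigma,\tau^{-\kappa/2}\partial_s,\partial_\theta)$, the matrix of $g$ converges to a positive definite block diagonal matrix. The off-diagonal entries of its $s$-row are $o(\tau^{(\kappa-1)/2})$, so the same is true for its inverse. In the original frame, it follows that $g^{\sigma\sigma}\sim1/\psi_{\sigma\sigma}$ and $g^{ss}\sim1/\psi_{ss}$, and that all other entries of the inverse are $o(1/\tau)$. Now consider
\[
4\Rm_{\sigma ss\sigma}=\sum_{m,n}g^{mn}\bigl(\psi_{\sigma sm}\psi_{\sigma sn}-\psi_{\sigma\sigma m}\psi_{ssn}\bigr).
\]
The term $m=n=s$ is asymptotic to $\kappa^2\psi_{ss}$, and the term $m=n=\sigma$ to $-\kappa\psi_{ss}$. Each bracket is $O(\tau^{\kappa+1})$, so the other terms are $o(\tau^\kappa)$. The sectional curvature of the $(\sigma,s)$-plane is therefore asymptotic, in absolute value, to
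\[
\frac{\kappa(\kappa-1)}{4q_b\tau}\longrightarrow\infty .
\]

\medskip\noindent\textit{Case 2: $b_1+b_2\ge1$ on $B$, with equality on a set $B_1$ of at least three points.}
For $d=2$, this contradicts the assumption on $A$. Let $d\ge3$, and suppose that the curvature is bounded near $x_0$. We will find three collinear points. Put $z=(\sigma+s,\sigma)$ and
\[
\chi(s,\theta)=\log\sum_{b\in B_1}q_b(\theta)e^{b_1s},\qquad\tau=e^{\sigma+\chi}.
\]
Then $\chi_{ss}>0$, and $\psi=\log Z_0+\tau+o(\tau)$ as $\sigma\to-\infty$. Write $\chi_i=\partial\chi/\partial\theta_i$ and $u_i=\chi_{si}/\chi_{ss}$. Fix any $s$ and any $\theta$ near $\theta^0$. We use the constant frame
\[
\partial_\sigma,\qquad S=\partial_s-\chi_s\partial_\sigma,\qquad Y_i=\partial_{\theta_i}-\chi_i\partial_\sigma-u_iS,
\]
whose coefficients are evaluated at this $(s,\theta)$. There, the derivatives of $\tau$ satisfy
\[
\tau_S=\tau_{Y_i}=\tau_{SY_i}=0,\qquad\tau_{SS}=\tau\chi_{ss},\qquad
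\tau_{SSY_i}=\tau(\chi_{ssi}-u_i\chi_{sss})=\tau\chi_{ss}\,\partial_su_i ,
\]
and a further derivative $\partial_\sigma$ leaves them unchanged. Hence $g_{\sigma\sigma}\sim\tau$ and $g_{SS}\sim\tau\chi_{ss}$, the $Y$-block of $g$ tends to $g_\Rbf$, and the remaining entries are $o(\tau)$. So $g^{\sigma\sigma}\sim1/\tau$ and $g^{SS}\sim1/(\tau\chi_{ss})$, and the other entries of the inverse are $o(1/\tau)$. In the sum
\[
4\Rm_{\sigma SSY_i}=\sum_{m,n}g^{mn}\bigl(\psi_{\sigma Sm}\psi_{SY_in}-\psi_{\sigma Y_im}\psi_{SSn}\bigr),
\]
each bracket is $O(\tau^2)$, and the bracket with $m=n=\sigma$ is $o(\tau^2)$. Only $m=n=S$ contributes at order $\tau$, and we get
\[
4\Rm_{\sigma SSY_i}=\tau\,\partial_su_i+o(\tau).
\]

The product of the lengths of the four vectors is $O(\tau^{3/2})$. Bounded curvature thus forces $\partial_su_i=0$, for all $s$ and all $\theta$ near $\theta^0$. Integrating in $s$ gives $\nabla_\theta\chi=u(\theta)\chi_s+\tilde u(\theta)$ for some function $\tilde u$. We multiply by $e^\chi$ and compare the coefficients of the functions $e^{b_1s}$. This yields $\nabla\log q_b=b_1u+\tilde u$ for all $b\in B_1$. For three distinct points $b',b''$ and $b=(1-t)b'+tb''$ of $B_1$, it follows that
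\[
\nabla\log Z_b=(1-t)\nabla\log Z_{b'}+t\,\nabla\log Z_{b''}.
\]
This holds near $\theta^0$, and hence everywhere by analyticity. Along a generic ray, each gradient tends to an exponent, by~\eqref{eq:ray}. We obtain collinear points of $A$ over $b'$, $b$ and $b''$, a contradiction. So the curvature is unbounded in this case too.

\medskip\noindent\textit{Case 3: $b_1+b_2>1$ for all $b\in B$ other than $(1,0)$ and $(0,1)$.}
We compute the tangent cone. Put $r_j=e^{z_j/2}$. For $a\in A\setminus\Rbf$ over $b$, let
\[
\zeta_a=\sqrt{p(a)/p(A\cap\Rbf)}=c_a(\theta)\,r_1^{b_1}r_2^{b_2},
\]
where $c_a$ is smooth and positive. By~\eqref{eq:fisher}, as we approach $x_0$,
\[
g=\frac{g_\Rbf+4|d\zeta|^2}{1+|\zeta|^2}-\frac{4\langle\zeta,d\zeta\rangle^2}{(1+|\zeta|^2)^2}=(1+o(1))\Bigl(g_\Rbf+4\sum_ad\zeta_a^2\Bigr).
\]
The term $g_\Rbf$ and the points over $(1,0)$ and $(0,1)$ together contribute $(1+o(1))g_E$. Here
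\[
g_E=g_\Rbf(\theta^0)+C_1\,dr_1^2+C_2\,dr_2^2,\qquad C_1,C_2>0,
\]
is a constant metric on $\R^{d-2}\times[0,\infty)^2$. In particular, $g\ge(1-o(1))g_E$.

Conversely, take a straight segment in the coordinates $(\theta,r_1,r_2)$, within $g_E$-distance $\varepsilon$ of $x_0$. Along it, $r_1^{b_1}r_2^{b_2}$ is log-concave. So each remaining $\zeta_a$ has total variation $O(\varepsilon^{b_1+b_2})=o(\varepsilon)$. On the $\varepsilon$-neighborhood of $x_0$, the distances of $g$ and $g_E$ therefore differ uniformly by $o(\varepsilon)$. The tangent cone is the quarter-space with the metric $g_E$.
\end{proof}

\end{document}
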